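# Random Filter Banks for Nonlinear Time Series: Lossless Summaries and the Kaplan–Yorke Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a bank of autoregressive filters with random poles retains about a nonlinear time series. For any random signal of subexponential growth and almost every choice of poles, the state of the bank determines the entire past, except on an event where its law has a density. For a signal measured from a smooth ergodic system without zero Lyapunov exponents, we use this dichotomy to compute the dimension of the filtered system exactly. In particular, if an observable system satisfies the Kaplan–Yorke formula, it still does after almost every bank is attached to it. This proves, in discrete time, the law of dimension increase for filtered chaotic signals that Badii et al. proposed in 1988. We also obtain a Takens-type theorem in which the sensor is fixed and the poles may be arbitrarily close to the unit circle. With $n$ poles drawn uniformly from the disc, the bank becomes lossless at a finite $n$, while the dimension of its features grows like $\sqrt{8hn}$, where $h$ is the entropy of the system.

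## 1 Introduction

This paper analyzes the Random Projection Filter Bank (RPFB) of Farahmand et al. [2017] on nonlinear time series. RPFB runs a signal through stable autoregressive filters with random poles and hands their outputs to an estimator. Its authors bound the prediction error when the best predictor is a linear filter, and leave other classes of dynamical systems open. For such systems two questions come first. Does the bank discard information? How complicated is the distribution of features on which the estimator has to learn?

The first question is related to delay embedding [Takens, 1981; Sauer et al., 1991; Barański et al., 2020], which requires a generic sensor. The embedding theorem of Grigoryeva et al. [2023] for random linear reservoirs requires a generic sensor too, as well as filters that forget fast enough to depend smoothly on the hidden state. Nonlinear observer theory allows a fixed sensor, but again uses fast filters [Andrieu and Praly, 2006; Brivadis et al., 2019]. The slow filters that motivate RPFB fall outside these results.

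The second question goes back to Badii et al. [1988]. They observed that a slow filter increases the dimension of a chaotic signal, and predicted the increase from the conjecture of Kaplan and Yorke [1979]. The rigorous results known to us concern special inputs. These include finite alphabets [Solomyak, 1995; Hochman, 2014; Jordan and Rapaport, 2021; Rapaport and Ren, 2024] and particular uniformly hyperbolic or expanding maps [Kaplan et al., 1984; Ledrappier, 1992; Tsujii, 2001; Ren and Shen, 2021]. Several of them describe the exceptional parameters more precisely than we do.

The first contribution of this work is a dichotomy (Theorem 1). Almost every bank is lossless wherever the law of its state is singular. This needs no stationarity, no model, and no bound on dimension or entropy.

The second and main contribution is the exact dimension of the filtered system, together with a sufficient number of filters for losslessness (Theorem 3). It covers $C^2$ systems in any dimension, with no uniform hyperbolicity, and any number of real or complex poles. Neither the system nor the sensor is perturbed.

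Finally, we work out the case of one filter and the case of uniformly drawn poles (Section 5). The two theorems are proved in the appendices. The analytic input is a rigidity principle for singular measures due to De Philippis and Rindler [2016] and De Philippis et al. [2022]. The dynamical input is the theory of Ledrappier and Young [1985].

## 2 Summarizing Time Series Data

Consider real random variables $X_0,X_{-1},X_{-2},\dots$ such that, almost surely,

$$\limsup_{k\to\infty}|X_{-k}|^{1/k}\le1. \tag{1}$$

A summary $S$ of this past is *lossless* if the past is almost surely a measurable function of $S$. In that case $\mathbb E[Y\mid X_{\le0}]=\mathbb E[Y\mid S]$ for every integrable target $Y$, so the summary causes no approximation error in any prediction or classification problem. A value $s$ is *ambiguous* if the conditional law of the past given $S=s$ is not a point mass.

Our main examples are measurements of a dynamical system. Let $\Psi:M\to M$ be invertible, let $\omega:M\to\mathbb R$ be a sensor, and set

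$$X_t=\omega(\Psi^tx),\qquad x\sim\mu. \tag{2}$$

We call the system *observable* if the record $(X_t)_{t\in\mathbb Z}$ determines $x$ on a set of full measure.

A fixed window can fail on very simple systems. Take a hyperbolic automorphism of the two-dimensional torus, with Lebesgue measure and a nonzero smooth sensor that vanishes near a fixed point. The time since the last nonzero reading is finite but unbounded. Hence the all-zero window has positive probability and is ambiguous, whatever its length. Corollary 2 will show that three fast random filters are lossless here.

We write $\dim_H\mu$ for the infimum of the Hausdorff dimensions of sets of full measure. If $\log\mu(B(x,r))/\log r$ tends to a constant almost everywhere as $r\to0$, we call that constant the *exact dimension* $\dim\mu$.

Now let $\Psi$ be a $C^2$ diffeomorphism of a compact $q$-dimensional manifold, and let $\mu$ be an ergodic invariant probability measure with entropy $h$. We use the following notation.

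- The distinct negative Lyapunov exponents are $-\lambda_i$, with multiplicities $q_i$. We call the $\lambda_i$ the contraction rates.
- There are $q_0$ zero exponents and $q_+$ positive ones, counted with multiplicity. The positive ones sum to $\Lambda$.
- The dimensions of $\mu$ along stable and unstable manifolds are $\delta^s$ and $\delta^u$.

Ledrappier and Young [1985] attach to each contraction rate a partial dimension $\gamma_i\in[0,q_i]$, with $h=\sum_i\gamma_i\lambda_i$ and $\delta^s=\sum_i\gamma_i$. If $q_0=0$, then $\dim\mu=\delta^u+\delta^s$ (Appendix C).

List all exponents as $\chi_1\ge\dots\ge\chi_q$, and let $k$ be the largest index with $\chi_1+\dots+\chi_k\ge0$. The Kaplan–Yorke dimension is $k+(\chi_1+\dots+\chi_k)/|\chi_{k+1}|$, or $q$ if $k=q$. Equivalently,

$$D_{\rm KY}(\mu)=q_++q_0+\int_0^\infty\min\Big\{\Lambda,\sum_{\lambda_i<\ell}q_i\lambda_i\Big\}\frac{d\ell}{\ell^2}. \tag{3}$$

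The *Kaplan–Yorke formula* is the equality $\dim\mu=D_{\rm KY}(\mu)$.

## 3 Random Filter Banks

Fix $\mathbb K_1,\dots,\mathbb K_n\in\{\mathbb R,\mathbb C\}$. Let $d_j\in\{1,2\}$ be the real dimension of $\mathbb K_j$, and let $N=\sum_jd_j$. A *bank* is a list of poles $z_j\in\mathbb K_j$ with $0<|z_j|<1$. Its state is

$$S=\big(f(z_1),\dots,f(z_n)\big)\in\mathbb R^N,\qquad f(z)=\sum_{k\ge0}X_{-k}z^k.$$

The state is updated by $S_t=AS_{t-1}+X_t\mathbf 1$, where $A=\operatorname{diag}(z_j)$. Filter $j$ forgets at rate $\ell_j=\log(1/|z_j|)$. "Almost every bank" refers to Lebesgue measure on $\prod_j\mathbb K_j$, so it covers every pole distribution with a density.

Under (2), the system and the bank together form the *filtered system*

$$\hat\Psi(x,s)=\big(\Psi x,\;As+\omega(\Psi x)\mathbf 1\big),\qquad \hat\mu=\text{law of }(x,S(x)).$$

Its derivative is block triangular. Its exponents are therefore those of $\mu$, together with each $-\ell_j$ repeated $d_j$ times. There are two cases.

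**Case 1:** Every filter forgets faster than $\Psi^{-1}$ separates points. Then $S$ is a Lipschitz function of $x$, and $\hat\mu$ has the same dimension as $\mu$.

**Case 2:** Some filter forgets more slowly. Then $S$ can be a rough function of Weierstrass type. Two pasts collide in filter $j$ when a power series vanishes at $z_j$. The usual transversality method needs such zeros to be simple, but for a fixed sensor we have no bound on their multiplicity. Our proofs do not need one.

*Remark 1.* A complex filter can be implemented as a real second-order filter with poles $z_j$ and $\bar z_j$. Its state is then equivalent to two consecutive real outputs.

*Remark 2.* The results also hold for Lebesgue-almost every stable linear reservoir $S_t=AS_{t-1}+bX_t$ with a dense real matrix $A$. Almost every pair $(A,b)$ is linearly conjugate to a bank with distinct poles. Near such an $A$ the map to its eigenvalues is a submersion, so null sets of banks pull back to null sets of matrices.

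## 4 Theoretical Guarantees

We begin with the result that holds for all signals.

**Theorem 1.** *Let the past be any random sequence satisfying (1). For almost every bank, the law of $S$ restricted to the ambiguous values is absolutely continuous on $\mathbb R^N$. In particular, almost every bank whose state has a singular law is lossless.*

This criterion is necessary up to one filter. If the first $n-1$ filters are lossless, the last output is a measurable function of them, so the law of $S$ lies on a graph and is singular. Thus, when independent random filters are added one at a time, the state becomes singular either when the bank becomes lossless or one step later.

**Corollary 2.** *In (2), let $M$ be a compact metric space and $\mu$ any Borel probability measure. Suppose that $\omega$ is Lipschitz and $\Psi^{-1}$ is $e^\lambda$-Lipschitz, with $\lambda>0$. Then almost every bank with $\sum_jd_j\min\{1,\ell_j/\lambda\}>\dim_H\mu$ is lossless.*

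*Proof.* Choose $0<\alpha_j<\min\{1,\ell_j/\lambda\}$ with $\beta=\sum_jd_j\alpha_j>\dim_H\mu$. The readings of $x$ and $y$ at time $-k$ differ by at most a constant times $(e^{\lambda k}d(x,y))^{\alpha_j}$. Hence output $j$ is $\alpha_j$-Hölder. A set of diameter $r$ is therefore mapped into a box of volume $O(r^\beta)$. So $S$ maps a set of full measure into a Lebesgue null set, and Theorem 1 applies. $\square$

For fast filters the condition is $N>\dim_H\mu$. This is the count of Barański et al. [2020], without their perturbation of the sensor or their conditions on periodic points.

For smooth systems we can say much more. Define

$$\Delta^s=\int_0^\infty\min\Big\{h,\;\sum_{\lambda_i<\ell}\gamma_i\lambda_i+\sum_{\ell_j<\ell}d_j\ell_j\Big\}\frac{d\ell}{\ell^2},\qquad \Delta=\delta^u+q_0+\Delta^s. \tag{4}$$

**Theorem 3.** *Let $\Psi$ be a $C^2$ diffeomorphism of a compact manifold, $\mu$ an ergodic invariant probability measure, and $\omega$ any $C^2$ sensor. The following hold for almost every bank.*

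*(a) If the system is observable, then $\hat\mu$ has stable dimension $\Delta^s$. If also $q_0=0$, then $\hat\mu$ has exact dimension $\Delta$.*

*(b) If the system is observable, $q_0=0$, and $\dim\mu=D_{\rm KY}(\mu)$, then $\dim\hat\mu=D_{\rm KY}(\hat\mu)$.*

*(c) Whether or not the system is observable, the bank is lossless if $N>\Delta$.*

Formula (4) distributes the entropy $h$ over the contracting directions, starting with the slowest. A direction of the original system takes at most its former share $\gamma_i\lambda_i$, and filter $j$ takes at most $d_j\ell_j$. Entropy $e$ placed at rate $\ell$ contributes $e/\ell$ to the dimension. The content of part (a) is that a random filter always takes as much as it can.

In the observable case with $h>0$, the stable dimension therefore increases exactly when some filter is slower than the fastest rate $\lambda_i$ with $\gamma_i>0$. The dimension matters for local estimators. Under a law of exact dimension $\Delta>0$, the nearest of $T$ independent training points lies at distance $T^{-1/\Delta+o(1)}$.

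*Remark 3.* There is also an exact formula without observability. Replace $h$ inside the minimum in (4) by $h-h_\ell^\circ$, where $h_\ell^\circ$ is the entropy hidden from the sensor (Proposition 11).

*Remark 4.* Exceptional banks exist. If $\omega=u-z\,u\circ\Psi^{-1}$ with $u$ smooth and $z$ real, the filter with pole $z$ outputs $u$ and adds no dimension. The null set in our theorems depends on the signal.

*Remark 5.* If some window of readings embeds $M$, then that window together with $S$ is a bi-Lipschitz image of $(x,S)$. Part (a) then gives the dimension of the lag-augmented features of Farahmand et al. [2017].

## 5 Examples

### 5.1 One Filter on a Surface Attractor

Consider an observable system on a surface whose measure is an SRB measure with exponents $\Lambda>0>-\lambda$. Then $h=\Lambda$, $\delta^u=1$, and $\gamma_1=\Lambda/\lambda$. For almost every real pole, with rate $\ell_1$, Theorem 3 gives

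$$\dim\hat\mu=\begin{cases}1+\Lambda/\lambda,&\ell_1\ge\lambda,\\ 1+\Lambda/\ell_1,&\Lambda\le\ell_1\le\lambda,\\ 2+(\Lambda-\ell_1)/\lambda,&\ell_1\le\Lambda.\end{cases}$$

These are the three regimes predicted by Badii et al. [1988]. The result applies, for example, to the Hénon attractors of Benedicks and Young [1993], measured through their first coordinate. (Modify the map outside a large ball so that it acts on a sphere.)

### 5.2 Uniformly Drawn Poles

**Corollary 4.** *In the setting of Theorem 3, suppose that the system is observable. Draw complex poles independently and uniformly from the unit disc, and let $S^{(n)}$ be the state of the first $n$ filters. Almost surely $S^{(n)}$ is lossless for all large $n$. Moreover,*

$$\frac{\dim_H(\text{law of }S^{(n)})}{\sqrt n}\longrightarrow\sqrt{8h}\quad\text{in probability.}$$

*Proof.* Theorem 3 and Lemma 13 give $\Delta^s\le\dim_H\hat\mu\le\Delta^s+q$. Dropping the coordinate $x$ lowers $\dim_H$ by at most $q$. Dropping the sum over $\lambda_i$ in (4) lowers $\Delta^s$ by at most $\delta^s\le q$. With $C_n(\ell)=\sum_{j\le n,\ \ell_j<\ell}2\ell_j$, the ratio therefore equals

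$$\int_0^\infty\min\{h,C_n(u/\sqrt n)\}\frac{du}{u^2}+O(n^{-1/2}).$$

Each $\ell_j$ has density $2e^{-2\ell}$. Hence $C_n(u/\sqrt n)$ has mean at most $2u^2$, its mean tends to $2u^2$, and its variance tends to zero. By dominated convergence the integral converges in $L^1$ to

$$\int_0^\infty\min\{h,2u^2\}\frac{du}{u^2}=\sqrt{8h}.$$

In particular $N=2n>\Delta$ with probability tending to one. Since adding filters preserves losslessness, Theorem 3(c) gives the first claim. $\square$

By comparison, the features of a window have dimension at most $q$, however long the window is.

## 6 Conclusion

This paper showed that finitely many random filters summarize a smooth dynamical system's measurements without loss, for any fixed smooth sensor. It also computed the increase in dimension caused by slow filters.

The results concern exact states and give no finite-sample rate for learning the readout. We have also not shown that $N\ge\Delta$ is necessary for losslessness. The criterion proved to be necessary, up to one filter, is singularity of the state. Both points are natural directions for further work.

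## A Proof of the Dichotomy

The idea is to record the derivatives of $f$ along with its value. Two distinct analytic functions with the same value at a point first differ in some derivative. In the space of lower derivatives, their graphs then meet with different directions, and we show that this cannot happen on a singular measure. Lifting tangencies in this way is familiar in incidence geometry [Ellenberg et al., 2016].

### A.1 Singular Measures on the Jet Group

Fix $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $k\ge0$. Identify $(z,y_0,\dots,y_k)\in\mathbb G=\mathbb K^{k+2}$ with $(z,p)$, where $p(u)=\sum_jy_ju^j/j!$. The product

$$(z,p)(\tilde z,\tilde p)=\big(z+\tilde z,\;p(\cdot+\tilde z)+\tilde p\big)$$

makes $\mathbb G$ a nilpotent group on which Lebesgue measure is bi-invariant. For $v\in\mathbb K$, consider the real vector fields with velocities

$$D_v=(v,vy_1,\dots,vy_k,0),\qquad V_v=(0,\dots,0,v).$$

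They are left invariant. They generate the Lie algebra, because repeated brackets of $D_1$ with $V_v$ give the constant fields in the coordinates $y_{k-1},\dots,y_0$. Thus $\mathbb G$ is a stratified group, with dilations $\delta_t(z,(y_j))=(tz,(t^{k+1-j}y_j))$.

Let $(L_a)$ list the fields $D_v$ and $V_v$ as $v$ runs over a real basis of $\mathbb K$. Balls are taken in the left-invariant Carnot–Carathéodory metric. A ball of radius $r$ has volume $c_0r^Q$, where $Q$ is the homogeneous dimension. We write $\|\cdot\|$ for total variation.

The next lemma is a form of the rigidity principle of De Philippis et al. [2022]. We prove the version that we need.

**Lemma 5.** *There is a constant $c_{\mathbb G}$ with the following property. Let $\tau\ge0$ be a finite singular measure on $\mathbb G$. Suppose that finite signed measures $e_{ab}$ and $\sigma_a$ satisfy*

$$\int L_a\varphi\,d\tau=\sum_b\int L_b\varphi\,de_{ab}+\int\varphi\,d\sigma_a \tag{5}$$

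*for all $a$ and all $\varphi\in C_c^\infty(\mathbb G)$. Then $\|\tau\|\le c_{\mathbb G}\sum_{a,b}\|e_{ab}\|$.*

*Proof.* For $\theta\in C_c^\infty$, put $\theta_t=t^{-Q}\theta\circ\delta_{1/t}$ and $P_t^\theta\nu(x)=\int\theta_t(x^{-1}y)\,d\nu(y)$. Fix a nonnegative $\phi\in C_c^\infty$ with $\phi\ge1$ on $B(0,2)$. Then $-t\,\partial_t\phi_t=\psi_t$ for some $\psi\in C_c^\infty$ with integral zero.

We can write $\psi=\sum_aL_a\psi^a$ with $\psi^a\in C_c^\infty$. Indeed, $\psi$ is the divergence of a compactly supported smooth vector field. Expand that field in a left-invariant frame. The fields of this frame are divergence free, so $\psi$ is a sum of their derivatives of test functions. Each of these fields is a linear combination of the $L_a$ and their iterated commutators, which gives the claimed form.

Apply (5) to $\varphi(y)=t\,\psi^a_t(x^{-1}y)$, sum over $a$, and integrate against $dt/t$. This gives

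$$P_\varepsilon^\phi\tau-P_r^\phi\tau=\sum_{a,b}\int_\varepsilon^rP_t^{L_b\psi^a}e_{ab}\,\frac{dt}{t}+\sum_a\int_\varepsilon^rP_t^{\psi^a}\sigma_a\,dt. \tag{6}$$

Fix a ball $B=B(x_0,r)$ with $\tau(B)>0$. On $B$ we have $P_r^\phi\tau\ge\alpha:=r^{-Q}\tau(B)$. On $B$, the right side of (6) depends only on the restrictions of the measures to $B^*=B(x_0,c_1r)$, for a fixed $c_1$.

Each $L_b\psi^a$ has integral zero. We bound the first sum in (6) by Lemma 12 and the second by Markov's inequality, obtaining

$$c_0r^Q\le\big|\{P_\varepsilon^\phi\tau\ge\alpha/3\}\big|+\frac{c_2}{\alpha}\Big(\sum_{a,b}|e_{ab}|(B^*)+r\sum_a|\sigma_a|(B^*)\Big).$$

The first term tends to zero as $\varepsilon\to0$. To see this, split $\tau$ into a part on a compact null set and a part of arbitrarily small mass. Smoothing the former gives a function supported in a shrinking neighbourhood of that set. Smoothing the latter gives a function of small $L^1$ norm. Consequently

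$$c_0\,\tau(B)\le c_2\Big(\sum_{a,b}|e_{ab}|(B^*)+r\sum_a|\sigma_a|(B^*)\Big).$$

Integrate over $x_0$, divide by $r^Q$, and let $r\to0$. $\square$

### A.2 One Random Pole

Let $U$ be a disc or an annulus centred at zero. Let $f$ be a random holomorphic function on $U$ that is real on $U\cap\mathbb R$.

**Lemma 6.** *Let $Z$ be uniform on $U\cap\mathbb K$ and independent of $f$. Let $\mathcal N\subset\mathbb K^2$ be a Lebesgue null Borel set. On the event $\{(Z,f(Z))\in\mathcal N\}$, the function $f$ is almost surely determined by $(Z,f(Z))$.*

*Proof.* Put $J_k=(Z,f(Z),\dots,f^{(k)}(Z))$ and $E=\mathcal N\times\mathbb K^k$, a null subset of $\mathbb G$. We show that $J_k$ determines $Y=f^{(k+1)}(Z)$ on $\{J_k\in E\}$. Induction on $k$ then recovers the Taylor series at $Z$, and hence $f$.

Let $\pi$ be the law of $J_k$, and let $\kappa_p$ be the law of $Y$ given $J_k=p$. Suppose the claim fails. Then the support of $\int_E\kappa_p\otimes\kappa_p\,d\pi(p)$ contains a point $(a_1,a_2)$ with $a_1\ne a_2$. Fix this point. For $0<\eta<1$, let $O_i\subset\mathbb K$ be the open ball of radius $\eta$ about $a_i$, and define

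$$d\tau(p)=1_E(p)\,\kappa_p(O_1)\,\kappa_p(O_2)\,d\pi(p).$$

This measure is singular and nonzero. For $i=1,2$, the weight

$$w_i=1_E(J_k)\,\kappa_{J_k}(O_{3-i})\,1_{O_i}(Y)$$

satisfies $\mathbb E[w_i\varphi(J_k)]=\int\varphi\,d\tau$ for every bounded Borel $\varphi$.

We next smooth these weights. Choose $\chi_i\in C_c^\infty((U\cap\mathbb K)\times\mathbb K^{k+1}\times O_i)$ with $\mathbb E|\chi_i(J_{k+1})-w_i|\le\eta\|\tau\|$. Let $K\subset U$ be a compact set containing the $z$-projections of both supports, and set

$$\Gamma_i=\chi_i(J_{k+1})\,1\{\sup\nolimits_K|f^{(k+2)}|\le R\}.$$

For large $R$ we have $\mathbb E|\Gamma_i-w_i|\le2\eta\|\tau\|$. For fixed $f$, the weight $\Gamma_i$ is smooth and compactly supported in $Z$. Its directional derivative $\partial_v\Gamma_i$ is bounded uniformly in $f$ and $Z$.

The derivative of $\varphi(J_k)$ with respect to $Z$ in direction $v$ is $(D_v\varphi+V_{vY}\varphi)(J_k)$. Integration by parts in $Z$ therefore gives

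$$\int(D_v+V_{va_i})\varphi\,d\tau=\mathbb E\big[(w_i-\Gamma_i)(D_v+V_{va_i})\varphi\big]+\mathbb E\big[\Gamma_i\,V_{v(a_i-Y)}\varphi\big]-\mathbb E\big[(\partial_v\Gamma_i)\varphi\big],$$

where $\varphi$ and its derivatives on the right are evaluated at $J_k$.

We have $|Y-a_i|<\eta$ wherever $\Gamma_i\ne0$, and $\mathbb E|\Gamma_i|\le3\|\tau\|$. So the first two terms have the form $\sum_b\int L_b\varphi\,de_b$ with $\sum_b\|e_b\|\le c\eta\|\tau\|$. Here $c$ depends only on $a_1$ and $a_2$. The last term is the integral of $\varphi$ against a finite measure.

Subtracting the identities for $i=1,2$ isolates $V_{v(a_1-a_2)}$. Since $a_1\ne a_2$, fixed linear combinations of these identities give every $V_v$, and then every $D_v$. Thus (5) holds with $\sum_{a,b}\|e_{ab}\|\le c'\eta\|\tau\|$, where $c'$ does not depend on $\eta$. For small $\eta$ this contradicts Lemma 5. $\square$

### A.3 Several Poles and Side Information

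**Proposition 7.** *Let $f$ be as above, and let $W$ be a jointly distributed random element of a standard Borel space. For almost every $(z_j)\in\prod_j(U\cap\mathbb K_j)$, the following holds for almost every value of $W$. The conditional law of $F=(f(z_j))_{j\le n}$, restricted to the values at which the law of $f$ given $(W,F)$ is not a point mass, is absolutely continuous.*

*Proof.* Draw uniform poles $Z_j$ independently of each other and of $(f,W)$. Put

$$W_j=(W,Z_1,f(Z_1),\dots,Z_j,f(Z_j)).$$

Let $\mathcal A_j$ be the set of values of $W_j$ at which the conditional law of $f$ is not a point mass. Let $\pi_j$ be the product of the law of $W$ with Lebesgue measure on the other coordinates. We show by induction that the law of $W_j$ on $\mathcal A_j$ is absolutely continuous with respect to $\pi_j$. This is trivial for $j=0$.

Let $E\subset\mathcal A_j$ be $\pi_j$-null, and condition on $W_{j-1}=w$. If $w\notin\mathcal A_{j-1}$, then $f$ is already determined, so $E$ has conditional probability zero. For almost every $w\in\mathcal A_{j-1}$, the section $E_w\subset\mathbb K_j^2$ is Lebesgue null, by Fubini's theorem and the induction hypothesis. Lemma 6, applied to the conditional law of $f$, shows that $f$ is determined on $E_w$. Since $E\subset\mathcal A_j$, its conditional probability is again zero. This completes the induction.

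The law of $W_n$ on $\mathcal A_n$ thus has a density with respect to $\pi_n$. Disintegrating over $(W,Z_1,\dots,Z_n)$ gives the statement. $\square$

*Proof of Theorem 1.* Apply Proposition 7 with $W$ constant and $f(z)=\sum_kX_{-k}z^k$. By (1) this series converges on the unit disc, and its coefficients are the past. $\square$

## B Proof of the Dimension Formula

We compute the entropy of the filtered system along each of its fast stable foliations. As in Ledrappier [1992], this reduces to studying a projection along the leaves. Lemmas 9 and 10 are in the spirit of the projection entropy of Feng and Hu [2009]. The notation $d_\ell$, $W^\ell$, $h_\ell$ and the term *admissible* are defined in Lemma 13. Hats denote the same objects for the filtered system.

### B.1 Leaves of the Filtered System

Invertible affine maps extend to projective space. Hence $\hat\Psi$ extends to a $C^2$ diffeomorphism of the compact manifold $M\times\mathbb{RP}^N$, and Lemma 13 applies to it. The support of $\hat\mu$ is a compact subset of $M\times\mathbb R^N$. The map $x\mapsto(x,S(x))$ is an isomorphism of measure-preserving systems, so $\hat\mu$ is ergodic with entropy $h$.

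A point $(y,s)$ has a bounded backward orbit only if $s=S(y)$. On a local unstable manifold the backward iterates of $\Psi$ contract exponentially, so $S$ is Lipschitz there and the backward orbits on its graph converge exponentially. The unstable leaves of $\hat\Psi$ are therefore locally Lipschitz graphs over those of $\Psi$, and $\hat\delta^u=\delta^u$.

Fix $\ell>0$ different from all $\lambda_i$ and $\ell_j$. Fix an admissible partition $\xi$ for $\Psi$ with $d_\ell$-bounded atoms. This partition does not depend on the bank. For $y\in W^\ell(x)$, define

$$g_{x,y}(z)=\sum_{k\in\mathbb Z}z^{-k}\epsilon_k,\qquad \epsilon_k=\omega(\Psi^ky)-\omega(\Psi^kx).$$

The series converges on the annulus $e^{-\ell}<|z|<1$.

Call filter $j$ *slow* if $\ell_j<\ell$. Let $G(x,y)$ be the vector of values $g_{x,y}(z_j)$ over the slow filters. Let $A_\ell$ be the corresponding block of $A$, viewed as a real linear map, and put

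$$C_\ell=-\log|\det A_\ell|=\sum_{\ell_j<\ell}d_j\ell_j.$$

The function $G(x,\cdot)$ is bounded on $\xi(x)$, and

$$G(x,y)+G(y,w)=G(x,w),\qquad G(\Psi x,\Psi y)=A_\ell\,G(x,y). \tag{7}$$

Define a partition $\zeta$ by $\zeta(x)=\{y\in\xi(x):G(x,y)=0\}$. Choose measurably a point $o(x)$ in each atom of $\xi$. Then $\zeta$ is generated by $\xi$ and $G(o(x),x)$, so it is measurable.

**Lemma 8.** *For every bank, $\hat h_\ell=H(\Psi\xi\mid\zeta)$.*

*Proof.* Let $y\in W^\ell(x)$. After $t$ steps, the $j$-th filter coordinates of $(y,s')$ and $(x,s)$ differ by

$$z_j^t\Big(s_j'-s_j+\sum_{k=1}^tz_j^{-k}\epsilon_k\Big),\qquad \epsilon_k=O(e^{-\ell k}).$$

If $j$ is not slow, this is always $O(e^{-\ell t})$. If $j$ is slow, it is $O(e^{-\ell t})$ exactly when the expression in parentheses tends to zero. For $s=S(x)$ and $s'=S(y)$, its limit is $g_{x,y}(z_j)$. Thus $(y,S(y))\in\hat W^\ell(x,S(x))$ exactly when $y\in W^\ell(x)$ and $G(x,y)=0$.

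Let $\hat\xi(x,s)$ consist of the points of $\hat W^\ell(x,s)$ that lie above $\xi(x)$. Use a product metric, so that projection to $M$ does not increase $d_\ell$. Then $\hat\xi(x,s)$ contains a neighbourhood of $(x,s)$ in its leaf. Under the isomorphism, $\hat\xi$ becomes $\zeta$. By (7), $\Psi\zeta=\zeta\vee\Psi\xi$. Hence $\hat\xi$ is admissible, and $\hat h_\ell=H(\Psi\zeta\mid\zeta)=H(\Psi\xi\mid\zeta)$. $\square$

If no filter is slow, then $\hat h_\ell=h_\ell$. In the next two lemmas we assume that at least one is.

### B.2 Entropy Absorbed by the Slow Filters

Write $\mu_x^\xi$ for the conditional measure on $\xi(x)$. Let $\nu_x$ be the law of $G(x,y)$ for $y\sim\mu_x^\xi$. By (7), moving $x$ within its atom only translates $\nu_x$.

**Lemma 9.** *For every bank, $h_\ell-\hat h_\ell\le C_\ell$.*

*Proof.* Draw $y\sim\mu_x^\xi$ and an independent standard Gaussian vector $\Xi$. Put $Y_k=G(x,y)+A_\ell^k\Xi$, and consider the mutual informations

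$$a_k(x)=I(y;Y_k),\qquad b_k(x)=I\big((\Psi\xi)(y);Y_k\big).$$

Both depend only on $\xi(x)$. The first is finite because $G(x,\cdot)$ is bounded on the atom. The second has mean at most $h_\ell$.

The chain rule, the invariance of $\mu$, and (7) give

$$a_{k+1}=b_{k+1}+\mathbb E[a_k\circ\Psi^{-1}\mid\xi].$$

Also, $a_k$ is the differential entropy of $Y_k$ minus that of $A_\ell^k\Xi$. The first of these entropies does not increase with $k$, since $Y_k$ is distributed as $Y_{k+1}$ plus independent Gaussian noise. The second decreases by $C_\ell$ at each step. Hence $a_{k+1}\le a_k+C_\ell$, and so

$$\mathbb E[a_k\circ\Psi^{-1}\mid\xi]\le a_k+C_\ell-b_{k+1}.$$

We truncate, because $a_k$ need not be integrable. Invariance and Jensen's inequality give, for every $R>0$,

$$0\le\mathbb E\big[\min\{a_k+C_\ell-b_{k+1},R\}-\min\{a_k,R\}\big].$$

The integrand is dominated by $|C_\ell-b_{k+1}|$. Letting $R\to\infty$ yields $\mathbb E\,b_{k+1}\le C_\ell$.

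Finally, $Y_k\to G(x,y)$ as $k\to\infty$. Lower semicontinuity of mutual information and Fatou's lemma give

$$C_\ell\ge\liminf_k\mathbb E\,b_k\ge H(\Psi\xi\mid\xi)-H(\Psi\xi\mid\zeta)=h_\ell-\hat h_\ell.\qquad\square$$

**Lemma 10.** *Suppose that $\nu_x$ has a nonzero absolutely continuous part for a set of $x$ of positive measure. Then $h_\ell-\hat h_\ell=C_\ell$.*

*Proof.* Let $B$ be the Euclidean unit ball. The measure $\nu_x$ is the law of $G(o(x),\cdot)$ recentred at $G(o(x),x)$, which is a typical point of that law. By the differentiation theorem for measures, the limit

$$\rho(x)=\lim_{r\to0}\frac{\nu_x(rB)}{|rB|}\in(0,\infty]$$

exists almost everywhere. It is unchanged when $B$ is replaced by the fixed ellipsoid $A_\ell^{-1}B$. By assumption it is finite on a set of positive measure.

Let $P=(\Psi\xi)(x)$, $p(x)=\mu_x^\xi(P)$, and $\hat p(x)=\mu_x^\zeta(P)$. The functions $-\log p$ and $-\log\hat p$ have finite means $h_\ell$ and $\hat h_\ell$. In particular, $\Psi\xi$ is countable modulo null sets on almost every atom of $\xi$. Differentiation on each of its pieces gives, almost everywhere,

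$$\hat p(x)=\lim_{r\to0}\frac{\mu_x^\xi\big(P\cap\{G(x,\cdot)\in rB\}\big)}{\nu_x(rB)}.$$

By invariance and (7), the numerator equals $p(x)\,\nu_{\Psi^{-1}x}(rA_\ell^{-1}B)$. Since $|A_\ell^{-1}B|=e^{C_\ell}|B|$, we obtain

$$\hat p(x)\,\rho(x)=e^{C_\ell}\,p(x)\,\rho(\Psi^{-1}x).$$

The set $\{\rho<\infty\}$ is therefore invariant, and it has full measure by ergodicity. Hence

$$C_\ell+\log p-\log\hat p=\log\rho-\log\rho\circ\Psi^{-1}.$$

The Birkhoff averages of the right side tend to zero in probability. Those of the left side tend to $C_\ell-h_\ell+\hat h_\ell$. $\square$

### B.3 The Dimension of the Filtered System

Let $\xi^\circ$ be the partition generated by $\xi$ and the record $(X_t)_{t\in\mathbb Z}$. Define the hidden entropy $h_\ell^\circ=H(\Psi\xi\mid\xi^\circ)$. It is zero for an observable system. We may use the same $\xi$ for all $\ell$ between consecutive rates $\lambda_i$, so $h_\ell^\circ$ is a step function of $\ell$.

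**Proposition 11.** *For almost every bank, and all $\ell>0$ different from the $\lambda_i$ and $\ell_j$,*

$$\hat h_\ell=\max\{h_\ell^\circ,\;h_\ell-C_\ell\}.$$

*Proof.* Both sides are constant between consecutive rates, so it suffices to treat one rational $\ell$ and one set of slow indices. The partition $\xi^\circ$ refines $\zeta$. Lemmas 8 and 9 therefore show that $\hat h_\ell$ is at least the stated maximum.

Apply Proposition 7 to the slow poles, on the annulus $e^{-\ell}<|z|<1$, with $W=\xi(x)$ and $f=g_{o(x),x}$. The Laurent coefficients of $f$ are the record of $x$ minus the record of $o(x)$. Hence $(W,f)$ generates $\xi^\circ$, while $(W,F)$ generates $\zeta$.

Suppose that $\hat h_\ell>h_\ell^\circ$. Then these two partitions differ, so $(W,F)$ fails to determine $f$ with positive probability. For almost every bank, Proposition 7 now shows that $\nu_x$ has a nonzero absolutely continuous part on a set of positive measure. Lemma 10 gives $\hat h_\ell=h_\ell-C_\ell$. $\square$

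*Proof of Theorem 3.* Lemma 13(ii), applied to the filtered system, gives

$$\hat\delta^s=\int_0^\infty(h-\hat h_\ell)\frac{d\ell}{\ell^2}. \tag{8}$$

(a) By Proposition 11 and observability, $h-\hat h_\ell=\min\{h,\;h-h_\ell+C_\ell\}$. Since $h-h_\ell=\sum_{\lambda_i<\ell}\gamma_i\lambda_i$, equation (8) gives $\hat\delta^s=\Delta^s$. If $q_0=0$, the filtered system has no zero exponent, and Lemma 13(iii) gives $\dim\hat\mu=\delta^u+\Delta^s$.

(b) We always have $\delta^u\le q_+$ and

$$h-h_\ell\le\min\Big\{\Lambda,\sum_{\lambda_i<\ell}q_i\lambda_i\Big\}.$$

By (3) and Lemma 13, the assumption $\dim\mu=D_{\rm KY}(\mu)$ forces equality in both, for almost every $\ell$. The equality $\delta^u=q_+$ gives $h=\Lambda$. The minimum in (4) is therefore

$$\min\Big\{\Lambda,\;\sum_{\lambda_i<\ell}q_i\lambda_i+\sum_{\ell_j<\ell}d_j\ell_j\Big\}.$$

This is the minimum in (3) for the exponents of $\hat\mu$. Hence $\Delta=D_{\rm KY}(\hat\mu)$.

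(c) Lemma 9, the bound $\hat h_\ell\ge0$, and (8) give $\hat\delta^s\le\Delta^s$ for every sensor. Lemma 13(iii) then gives $\dim_H\hat\mu\le\Delta<N$. The law of $S$ is a Lipschitz image of $\hat\mu$, so it is singular. Theorem 1 finishes the proof. $\square$

## C Auxiliary Results

### C.1 Singular Integrals on Homogeneous Groups

**Lemma 12** (see Stein [1993], Chapter XIII, §5, and Chapter I, §5). *Let $\theta\in C_c^\infty(\mathbb G)$ have integral zero. There is a constant $c_\theta$ such that, for all $0<\varepsilon<r$, all $\alpha>0$, and all finite signed measures $\nu$,*

$$\Big|\Big\{x:\Big|\int_\varepsilon^rP_t^\theta\nu(x)\frac{dt}t\Big|>\alpha\Big\}\Big|\le\frac{c_\theta\|\nu\|}{\alpha}.$$

This is the Calderón–Zygmund weak-type bound. The dyadic pieces of the kernel are dilates of a bounded family of mean-zero test functions, which gives uniform $L^2$ and kernel estimates. The bound passes from $L^1$ functions to measures by mollification, because each truncated kernel is a test function.

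### C.2 Entropy and Dimension along Stable Manifolds

**Lemma 13** (Ruelle [1979]; Ledrappier and Young [1985]; Barreira et al. [1999]). *Let $\Psi$ be a $C^2$ diffeomorphism of a compact manifold and $\mu$ an ergodic invariant probability measure. For $\ell>0$ different from all $\lambda_i$, put*

$$d_\ell(x,y)=\sup_{t\ge0}e^{\ell t}d(\Psi^tx,\Psi^ty),\qquad W^\ell(x)=\{y:d_\ell(x,y)<\infty\}.$$

*For almost every $x$, the set $W^\ell(x)$ is an immersed manifold that depends only on the gap between rates containing $\ell$. The $d_\ell$-balls about $x$ form a neighbourhood basis of $x$ in it. Call a measurable partition $\xi$ admissible if $\Psi\xi$ refines $\xi$ and, for almost every $x$, the atom $\xi(x)$ lies in $W^\ell(x)$ and contains a neighbourhood of $x$ there.*

*(i) There is an admissible partition with $d_\ell$-bounded atoms.*

*(ii) Every admissible partition satisfies $h_\ell:=H(\Psi\xi\mid\xi)=\sum_{\lambda_i>\ell}\gamma_i\lambda_i$. Consequently*

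$$\delta^s=\int_0^\infty(h-h_\ell)\,\ell^{-2}\,d\ell.$$

*The same theory for $\Psi^{-1}$ gives $h\le\Lambda$ and $\delta^u\le q_+$, with equality in one exactly when there is equality in the other.*

*(iii) We have $\delta^s\le\dim_H\mu\le\delta^u+q_0+\delta^s$. If $q_0=0$, then $\mu$ has exact dimension $\delta^u+\delta^s$.*

For (i), almost every atom in the standard construction is mapped into a local stable manifold by some iterate, and so is $d_\ell$-bounded.

We use (ii) for a partition that does not come from that construction, so we recall why the choice is immaterial. The join of two admissible partitions is admissible, so suppose that $\xi'$ refines $\xi$. Each leaf contains at most countably many atoms with nonempty interior. Hence $u(x)=-\log\mu_x^\xi(\xi'(x))$ is finite almost everywhere. The chain rule for information functions gives

$$u+I(\Psi\xi'\mid\xi')=I(\Psi\xi\mid\xi)+u\circ\Psi^{-1}.$$

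Taking Birkhoff averages shows that the two entropies agree.
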